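# Antithetic selection and mutation in particle filters: central limit theorems beyond the square-root rate for smooth models

Claude

*Autonomous unpublished manuscript*

**Abstract** Bizjajeva and Olsson proved a central limit theorem at rate $\sqrt N$ for a particle filter whose offspring are generated in antithetic blocks. We couple the selection step as well and confine each block to a small cell of the noise space. The resulting filter has nonnegative weights, estimates normalising constants without bias and costs $O(N\log N)$ per step. For models and test functions of class $C^s$, with a $d$-dimensional state and $q$-dimensional noise, we prove a central limit theorem at rate $N^{1/2+s/(d+q)}$. It holds for all $d$, $q$ and $s$, and its explicit variance contains no selection term. Under strong mixing and uniform smoothness, the Gaussian approximation is uniform in time, and the likelihood estimate over $n$ steps is asymptotically lognormal with $N$ of order $n^{(d+q)/(d+q+2s)}$. For $q\ge d$, no algorithm can estimate the likelihood over this mixing class with a smaller order of model evaluations. We also show that the permuted displacement method is not pairwise negatively associated for any block size above three.

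**Keywords** Antithetic sampling · Balanced resampling · Central limit theorem · Likelihood estimation · Particle filter · State-space models

## 1 Introduction

*Sequential Monte Carlo* (SMC) methods, or *particle filters*, approximate a Feynman–Kac flow by a weighted sample of $N$ particles. Each iteration *selects* ancestors according to their weights and then *mutates* them with fresh noise. The error of the standard algorithms, including the *auxiliary particle filter* (APF) of Pitt and Shephard (1999), obeys a central limit theorem (CLT) at rate $\sqrt N$; see Del Moral (2004) and Douc and Moulines (2008).

Bizjajeva and Olsson (2016) brought *antithetic sampling* into this setting by giving each ancestor a block of negatively correlated offspring. Their main result (Theorem 2 and Corollary 2 there) is a CLT in which the coupling changes the variance but not the rate. The variance is smaller than that of the APF when the negative correlation outweighs the loss from selecting fewer ancestors, and they obtain such correlation for nearly fully adapted filters. They leave antithetic selection as an open problem.

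Related work has followed two lines. Gerber et al. (2019) removed the selection term from the CLT by stratified resampling along the Hilbert curve, but mutation keeps their rate at $\sqrt N$. Gerber and Chopin (2015) obtained mean squared error $o(N^{-1})$ by sequential quasi-Monte Carlo; see also Ho and Owen (2026). Li et al. (2022) obtained $O(N^{-1-4/[d(d+4)]})$ for Lipschitz models in dimension $d\ge2$, using stratified blocks of offspring. These faster rates are upper bounds. We know of no published CLT for a particle filter at a rate faster than $\sqrt N$. For a single integral, such theorems are known for the stratified rules of Haber (1967, 1969) and their relatives (Okamoto 1976; Chopin and Gerber 2024).

In Sect. 2 we combine rules of Haber's type with an unbiased selection step that preserves local moments. In Sect. 3 we prove a CLT at rate $N^{1/2+s/(d+q)}$ for $C^s$ models and test functions (Theorem 1). It needs no adaptation, no monotonicity and no density for the target measures. For uniformly smooth, strongly mixing models, Theorem 2 makes the CLT uniform in time. It also gives a lognormal limit for the likelihood with $N$ sublinear in the horizon $n$, whereas the theorem of Bérard et al. (2014) for the standard filter has $N$ proportional to $n$. Theorem 3 shows that, on this class and for $q\ge d$, the dependence on both horizon and accuracy is optimal. Section 4 treats state-space models, including the two examples of Bizjajeva and Olsson. Proofs are in Appendix A.

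### 1.1 Notation and definitions

Fix integers $d,q,s\ge1$ and put $D=d+q$. The state space is $\Xi=[0,1]^d$; unbounded states are treated in Sect. 4.1. The noise space is $\mathsf U=[0,1]^q$, with Lebesgue measure $\lambda$. Given measurable maps $w_n:\Xi\times\mathsf U\to[0,\infty)$ and $\Gamma_n:\Xi\times\mathsf U\to\Xi$, define

$$T_nf(x,u)\triangleq w_n(x,u)f(\Gamma_n(x,u)),\qquad L_nf(x)\triangleq\int T_nf(x,u)\,\lambda(\mathrm du).\tag{1}$$

Thus $\Gamma_n$ simulates the proposal kernel and $w_n$ is the importance weight. Write $L_{p,n}=L_p\cdots L_{n-1}$, with $L_{n,n}$ the identity. For a fixed $x_0\in\Xi$, the flow is

$$\gamma_n(f)\triangleq L_{0,n}f(x_0),\qquad Z_n\triangleq\gamma_n(1),\qquad \nu_n\triangleq\gamma_n/Z_n.\tag{2}$$

We assume $0<Z_n<\infty$. A random initial state can be generated by the first step.

For a function $F$ of class $C^s$ on a closed cube, $\|F\|_s$ is the largest supremum norm of its derivatives of order at most $s$. We write $\omega_F$ for the largest modulus of continuity of its derivatives of order $s$, with distances in the maximum norm. The *cells* of $\Xi$ or $\mathsf U$ at resolution $k$ are the cubes of side $1/k$ of the regular partition. The constant $C$ may change from line to line.

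### 1.2 List of notation

| Notation | Definition |
|---|---|
| $a_N$, $N$ | (4) |
| $F_{p,n}[f]$ | (5) |
| $\gamma_n$, $\nu_n$, $Z_n$ | (2) |
| $\gamma_n^N$, $\nu_n^N$, $Z_n^N$ | Algorithm 2 |
| $\kappa$, $m$ | Definition 1 |
| $L_n$, $T_n$ | (1) |
| $\pi_n^N$ | (3) |
| $r$ | $\binom{d+s}{s}$ |
| $\sigma_n^2$ | (7) |
| $\mathbb V$ | (6) |

## 2 Particle filter with antithetic selection and mutation

### 2.1 Antithetic selection

We select small groups of weighted ancestors whose errors cancel exactly on polynomials. Algorithm 1 applies the random move of the cube method (Deville and Tillé 2004) within the hierarchical recombination scheme of Litterer and Lyons (2012).

Let $\mu$ be a probability measure on $\Xi$ with $J$ atoms, placed at the leaves of a binary tree of depth $\lceil\log_2J\rceil$. For a node $t$, let $\mu_t$ be the normalised restriction of $\mu$ to the leaves below $t$. The node stores the mass of these leaves and the vector $M_t\in\mathbb R^r$ of the moments of $\mu_t$ of degrees $0,\dots,s$.

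**Algorithm 1** Antithetic selection

1. Give the root weight one.
2. While some node of positive weight is not a leaf:
   - (a) Pass the weight of every such node to its children, in proportion to their masses.
   - (b) While more than $r$ nodes have positive weight $\theta_t$, find $z\ne0$ supported on them with $\sum_tz_tM_t=0$. Let $h_\pm>0$ be maximal with $\theta\pm h_\pm z\ge0$. Move to $\theta+h_+z$ with probability $h_-/(h_++h_-)$, and to $\theta-h_-z$ otherwise.
3. Return $\rho=\sum_t\theta_t\mu_t$.

**Lemma 1** *The output $\rho$ is a probability measure with at most $r$ atoms. It satisfies $\mathbb E\rho=\mu$, and $\rho(P)=\mu(P)$ for all polynomials $P$ of degree at most $s$. After $O(J)$ operations to build the tree, each draw costs $O(1+\log J)$.*

### 2.2 Antithetic mutation

**Definition 1** (*antithetic rule*) An *antithetic rule of order $s$* is a random probability measure $\kappa$ on $\mathsf U$, with at most a fixed number $m$ of atoms, such that $\mathbb E\kappa=\lambda$ and $\kappa(P)=\lambda(P)$ for all polynomials $P$ of degree less than $s$.

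These are the stochastic quadrature formulas of Haber (1969) that have nonnegative weights. The classical pair $(\delta_U+\delta_{\mathbf 1-U})/2$, with $U\sim\lambda$, has order two. Section A.1 gives an explicit rule of every order.

**Lemma 2** *For all $q$ and $s$, there is an antithetic rule of order $s$ such that $\operatorname{Var}\kappa(P)>0$ for every nonzero homogeneous polynomial $P$ of degree $s$.*

Bizjajeva and Olsson instead build blocks of size $\alpha$ by the *permuted displacement method* (Arvidsen and Johnsson 1982). With $y$ uniform on $(0,1)$ and $\langle\cdot\rangle$ the fractional part, it returns a uniformly random permutation $(U_1,\dots,U_\alpha)$ of

$$y,\qquad \langle2^jy+1/2\rangle\quad(0\le j\le\alpha-3),\qquad 1-\langle2^{\alpha-2}y\rangle.$$

Their justification uses *pairwise negative association*: $\operatorname{Cov}[f_1(U_1),f_2(U_2)]\le0$ whenever $f_1$ and $f_2$ are monotone in the same direction. This holds for $\alpha\le3$ (Craiu and Meng 2005), and they record the case $\alpha\ge4$ as open. That route to larger blocks is in fact closed.

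**Proposition 1** *For every $\alpha\ge4$, the permuted displacement variates are not pairwise negatively associated.*

### 2.3 The complete filter

Fix a rule $\kappa$ of order $s$ and a resolution $k$. List the cells of $\Xi$ in *Z-order*, that is, by interleaving the binary digits of their integer coordinates. For every $j$, cells whose coordinates differ only in the last $j$ digits are then consecutive. Start from $\nu_0^N=\delta_{x_0}$ and $Z_0^N=1$.

**Algorithm 2** Antithetic filter, from time $n$ to time $n+1$

1. Sort the atoms of $\nu_n^N$ by cell and lay their masses along $[0,1]$. Cut $[0,1]$ into $k^d$ equal intervals, splitting atoms where necessary. This gives probability measures $\mu_i$, called *pieces*, with $\nu_n^N=k^{-d}\sum_i\mu_i$.
2. For each piece $i$ and each cell $B$ of $\mathsf U$, with all draws independent:
   - (a) For each cell $A$ of $\Xi$ with $\mu_i(A)>0$, draw $\rho_{iBA}$ from $\mu_i(\cdot\mid A)$ by Algorithm 1. Put $\rho_{iB}=\sum_A\mu_i(A)\rho_{iBA}$.
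   - (b) Draw a copy of $\kappa$, and scale and translate it onto $B$. Call the result $\kappa_{iB}$.
3. Form
$$\pi_n^N\triangleq k^{-D}\sum_{i,B}\rho_{iB}\otimes\kappa_{iB}.\tag{3}$$
Each atom $(x,u)$ of mass $\theta$ produces a particle $\Gamma_n(x,u)$ of weight $\theta w_n(x,u)$.
4. Set $Z_{n+1}^N=Z_n^N\pi_n^N(w_n)$ and $\nu_{n+1}^N(f)=\pi_n^N(T_nf)/\pi_n^N(w_n)$. If the denominator vanishes, set $\nu_{n+1}^N=\delta_{x_0}$.

We write $\gamma_n^N=Z_n^N\nu_n^N$. Pieces and cells give two partitions of $[0,1]$ into at most $k^d$ intervals, so fewer than $2k^d$ pairs $(i,A)$ have $\mu_i(A)>0$. Hence there are never more than $N$ particles, where

$$N\triangleq2rmk^D,\qquad a_N\triangleq k^{s+D/2}=\Big(\frac N{2rm}\Big)^{1/2+s/D}.\tag{4}$$

By Lemma 1, one iteration takes $O(N\log N)$ operations and at most $N$ evaluations of $(w_n,\Gamma_n)$. No derivatives are evaluated. All limits are taken as $k\to\infty$.

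Two features of the algorithm lead to a limit law. Every block $\rho_{iB}\otimes\kappa_{iB}$ has the same mass, so the conditional variance is asymptotically linear in $\nu_n^N$. All ancestors in a block share its noise points, so the irregular weights from Algorithm 1 drop out of the leading term.

## 3 Theoretical results

### 3.1 Some notation and assumptions

The error made at time $p$ reaches time $n$ through the function

$$F_{p,n}[f]\triangleq\frac{Z_p}{Z_n}\,T_pL_{p+1,n}f,\qquad 0\le p<n.\tag{5}$$

For multi-indices $\beta,\beta'$ of order $s$ in the noise variables, put $c_{\beta\beta'}=\operatorname{Cov}[\kappa(u^\beta),\kappa(u^{\beta'})]/(\beta!\beta'!)$. Define

$$\mathbb VF(x)\triangleq\sum_{|\beta|=|\beta'|=s}c_{\beta\beta'}\int\partial_u^\beta F(x,u)\,\partial_u^{\beta'}F(x,u)\,\lambda(\mathrm du),\tag{6}$$

$$\sigma_n^2(f)\triangleq\sum_{p=0}^{n-1}\nu_p\big(\mathbb VF_{p,n}[f]\big).\tag{7}$$

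For the classical pair ($s=2$), (6) becomes

$$\mathbb VF=\int\Big\{\frac1{720}\sum_i(\partial_{u_i}^2F)^2+\frac1{144}\sum_{i<j}(\partial_{u_i}\partial_{u_j}F)^2\Big\}\,\mathrm d\lambda.$$

The CLT at a fixed horizon needs only the first assumption below, which holds whenever $w_n$ and $\Gamma_n$ are $C^s$.

(A1) Each $T_n$ maps $C^s(\Xi)$ into $C^s(\Xi\times\mathsf U)$.

(A2) There is $c\ge2$ such that, for all $n$, we have $w_n\ge1/c$, $\|w_n\|_s\le c$ and $\|\Gamma_n\|_s\le c$. Moreover, $L_n(x,\mathrm dy)=\ell_n(x,y)\eta_n(\mathrm dy)$ for a probability measure $\eta_n$, where $\ell_n\ge1/c$ and $\|\ell_n(\cdot,y)\|_s\le c$ for all $y$.

(A3) The derivatives of order $s$ of $w_n$, $\Gamma_n$ and $\ell_n(\cdot,y)$ have a modulus of continuity that does not depend on $n$ or $y$.

### 3.2 Theoretical properties of Algorithm 2

**Theorem 1** *Assume* (A1), *and let $n\ge1$ and $f\in C^s(\Xi)$. Then $\mathbb E\gamma_n^N(f)=\gamma_n(f)$, and*

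$$a_N\,\frac{\gamma_n^N(f)-\gamma_n(f)}{Z_n}\xrightarrow{\mathcal D}\mathsf N[0,\sigma_n^2(f)],$$

$$a_N[\nu_n^N(f)-\nu_n(f)]\xrightarrow{\mathcal D}\mathsf N[0,\sigma_n^2(f-\nu_n(f))].$$

*Remark 1* Selection contributes nothing to (7). For the classical pair and for the rules of Lemma 2, the matrix $(c_{\beta\beta'})$ is positive definite. Then $\sigma_n^2(f)>0$ unless, for every $p<n$, all noise derivatives of order $s$ of $F_{p,n}[f]$ vanish $\nu_p\otimes\lambda$-almost everywhere.

*Remark 2* Adjustment multipliers $\Psi_p>0$ are included by running Algorithm 2 on the kernels $\tilde L_pf=\Psi_p^{-1}L_p(\Psi_{p+1}f)$. One then estimates $\gamma_n(f)$ by $\Psi_0(x_0)\tilde\gamma_n^N(f/\Psi_n)$. Suppose that these kernels satisfy (A1) and that $f/\Psi_n\in C^s(\Xi)$. Since (6) differentiates only in $u$, the variance in the first limit of Theorem 1 becomes

$$\sum_{p=0}^{n-1}\nu_p(\Psi_p)\,\nu_p\big(\Psi_p^{-1}\mathbb VF_{p,n}[f]\big).\tag{8}$$

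By the continuous mapping theorem, Theorem 1 gives asymptotically exact confidence intervals with length of order $a_N^{-1}$.

**Corollary 1** *In Theorem 1, suppose that $\sigma_n^2(f-\nu_n(f))>0$. For a fixed number $R\ge2$ of independent runs, the Student statistic of the estimates $\nu_n^N(f)$, centred at $\nu_n(f)$, converges in law to $t_{R-1}$.*

We now let the horizon vary with $N$. Write $\mathrm d(X,v)$ for the bounded Lipschitz distance between the law of $X$ and $\mathsf N(0,v)$.

**Theorem 2** *Assume* (A2) *and* (A3), *and let $f\in C^s(\Xi)$. Then $\sigma_n^2(f-\nu_n(f))$ and $\sigma_n^2(1)/n$ are bounded in $n$, and*

$$\sup_{n\ge1}\ \mathrm d\Big(a_N[\nu_n^N(f)-\nu_n(f)],\ \sigma_n^2(f-\nu_n(f))\Big)\to0.\tag{9}$$

*Moreover, for every $\tau>0$,*

$$\sup_{1\le n\le\tau a_N^2}\mathrm d\bigg(\frac{a_N}{\sqrt n}\Big[\log\frac{Z_n^N}{Z_n}+\frac{\sigma_n^2(1)}{2a_N^2}\Big],\ \frac{\sigma_n^2(1)}n\bigg)\to0.\tag{10}$$

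### 3.3 Theoretical justification of Algorithm 2

*Algorithm 2 vs. the standard and blockwise APF*

Smoothness determines the rate, but it is not needed for an improvement. Under square integrability alone, the asymptotic variance at the scale $\sqrt N$ is zero. Gerber and Chopin (2015) proved a result of this kind for sequential quasi-Monte Carlo, under regularity conditions.

**Proposition 2** *Let $f$ be measurable, and suppose that $F_{p,n}[1+|f|]\in\mathsf L^2(\nu_p\otimes\lambda)$ for all $p<n$. Then, without* (A1)–(A3), *$\sqrt N[\nu_n^N(f)-\nu_n(f)]\to0$ in probability.*

Every standard Borel space embeds in $[0,1]$, and every proposal kernel on it can be simulated from one uniform variable. Proposition 2 therefore applies on all such spaces. No covariance criterion like Corollary 3 of Bizjajeva and Olsson (2016) has to be checked.

*Algorithm 2 vs. arbitrary algorithms*

For $q=d$, Theorem 1 gives a squared error of order $N^{-1-s/d}$ in probability. Already for $s=1$, this exponent is better than that of Li et al. (2022), at the price of $C^1$ in place of Lipschitz regularity.

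Fix $c\ge2$. Consider randomised algorithms that access the model by evaluating the maps $(w_p,\Gamma_p)$ at adaptively chosen points. Let $\mathcal C(n,\varepsilon)$ be the smallest budget of evaluations with which such an algorithm estimates $\log Z_n$ within $\varepsilon$, with probability at least $3/4$, for every model satisfying (A2) with constant $c$.

**Theorem 3** *Let $q\ge d$. There is $C$, depending only on $c,d,q,s$, such that for all $n\ge2$ and $0<\varepsilon\le1$ with $n/\varepsilon^2\ge C$,*

$$C^{-1}\,n\,(n/\varepsilon^2)^{D/(D+2s)}\le\mathcal C(n,\varepsilon)\le C\,n\,(n/\varepsilon^2)^{D/(D+2s)}.$$

*Algorithm 2 attains the upper bound. The lower bound also holds if the models are required to satisfy* (A3).

With $n$ fixed, this shows that the rate $a_N$ cannot be improved uniformly over the class.

## 4 Application to state-space models

### 4.1 Optimal filtering

Let $X_0$ be fixed and $X_{n+1}=b_n(X_n,W_{n+1})\in\mathbb R^d$, where the $W_n$ are independent standard Gaussian vectors in $\mathbb R^q$. Let $g_n>0$ be the local likelihood of observation $n\ge1$, and let $\phi_n$ be the filter distribution. This is the flow (2) for the kernels $L_nf(x)=\mathbb E[(g_{n+1}f)(b_n(x,W_{n+1}))]$.

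Map the open unit cubes onto $\mathbb R^d$ and $\mathbb R^q$ by applying $\chi(z)=\tan(\pi(z-1/2))$ to each coordinate. In these coordinates, run Algorithm 2 with the prior dynamics as proposal and with the multiplier $\Psi(x)=\exp\sqrt{1+|x|^2}$. Put $\phi_n^N(f)=\tilde\nu_n^N(f/\Psi)/\tilde\nu_n^N(1/\Psi)$.

**Corollary 2** *Suppose that $f$ and all $b_p$ and $\Psi g_p$ are $C^s$, and that their derivatives of orders $0,\dots,s$ grow at most polynomially. Then, for each $n$, $a_N[\phi_n^N(f)-\phi_n(f)]$ has a centred Gaussian limit. Its variance is (8), with $\nu_p=\phi_p$, $\Psi_p=\Psi$ and $f-\phi_n(f)$ in place of $f$.*

*Example 1* (*ARCH model*) Here $b_n(x,e)=e\sqrt{\beta_0+\beta_1x^2}$ with $\beta_0,\beta_1>0$, and $g_n(x)\propto\exp[-(Y_n-x)^2/(2\sigma^2)]$.

*Example 2* (*growth model*) Here $b_n(x,e)=\alpha_0x+\alpha_1x/(1+x^2)+\alpha_2\cos(1.2n)+\sigma_we$, and $g_n(x)\propto\exp[-(Y_n-bx^2)^2/(2\sigma_v^2)]$ with $b>0$.

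In both examples, $g_n$ and its derivatives decay at least at a Gaussian rate, so Corollary 2 applies for every $s$. Posterior means therefore satisfy a CLT at rate $N^{(s+1)/2}$. Classical antithetic pairs already give $N^{3/2}$, with no approximation of the optimal kernel.

### 4.2 Approximation of the likelihood

Let the hidden chain live on $[0,1]^d$ and have transition densities $Q_n(x,y)$. Suppose that $Q_n$ and $g_n$ are bounded away from zero and bounded in $C^{s+1}$, uniformly in $n$. Then (A2) and (A3) hold with $q=d$, $\Gamma_n(x,u)=u$ and $w_n(x,u)=\ell_n(x,u)=Q_n(x,u)g_{n+1}(u)$.

Here $Z_n$ is the likelihood of the first $n$ observations. If $n/a_N^2\to\tau\in(0,\infty)$ and $\sigma_n^2(1)/n\to v$, then (10) gives

$$\log(Z_n^N/Z_n)\xrightarrow{\mathcal D}\mathsf N(-\tau v/2,\ \tau v).$$

This regime requires $N\asymp n^{d/(d+s)}$ particles. For scalar states and antithetic pairs, that is $N\asymp n^{1/3}$.

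## 5 Conclusion

Applied locally and to both operations, antithetic coupling improves the rate in the CLT for smooth models while keeping a Gaussian limit with an explicit variance.

The results concern Algorithm 2, not the original blockwise APF, and we have made no numerical study. The factor $2rm$ in (4) grows with the dimension and the order, so the gain at moderate $N$ is likely to be confined to low dimensions. Assumption (A2) excludes the examples of Sect. 4.1, and a time-uniform CLT for them remains open.

## A Proofs

Write $\mathbb E_p$ for conditional expectation given everything generated up to and including $\nu_p^N$.

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* More than $r$ vectors in $\mathbb R^r$ are linearly dependent, so $z$ exists. The moment of degree zero gives $\sum_tz_t=0$, so both $h_\pm$ are finite. Step (a) leaves $\sum_t\theta_t\mu_t$ unchanged. Each move in step (b) preserves its conditional mean and its moments, and removes at least one node. Each level of the tree needs at most $r$ moves, on at most $2r$ nodes. □

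*Lemma 2.* We use sample splitting, a familiar way to make control variates unbiased (Avramidis and Wilson 1993). Let $\mathcal P$ be the space of polynomials of degree less than $s$. Let $e$ be a column vector listing a $\lambda$-orthonormal basis of $\mathcal P$.

Let $Y$ consist of one independent uniform point in each cell of $\mathsf U$ at resolution $j$, and let $Y'$ be an independent copy. Denote their empirical measures by $\mu,\mu'$, and put $G=\mu(ee^{\mathsf T})$ and $G'=\mu'(ee^{\mathsf T})$. Define

$$\kappa=\tfrac12\big[1-e^{\mathsf T}G^{-1}(\mu'-\lambda)(e)\big]\mu+\tfrac12\big[1-e^{\mathsf T}G'^{-1}(\mu-\lambda)(e)\big]\mu'.$$

As $j\to\infty$, we have $G,G'\to I$ and $\mu(e),\mu'(e)\to\lambda(e)$, uniformly over all outcomes. Fix $j$ so large that both brackets are always positive. Direct substitution gives $\kappa(e)=\lambda(e)$. Independence and $\mathbb E\mu=\mathbb E\mu'=\lambda$ give $\mathbb E\kappa=\lambda$. So $\kappa$ is a rule of order $s$, with $m=2j^q$.

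Suppose that $\operatorname{Var}\kappa(P)=0$ for a homogeneous $P$ of degree $s$. Then $\kappa(P)-\lambda(P)$ is a rational function of $(Y,Y')$ that vanishes on an open set. It therefore vanishes for all nodes in $\mathbb R^q$ for which $G$ and $G'$ are invertible. Taking $Y'=Y$ gives $\lambda(P-\Pi_YP)=0$, where $\Pi_Y$ is least squares projection onto $\mathcal P$ at the nodes $Y$.

Now use the nodes $y+\epsilon Y$, with $y\in\mathbb R^q$. Since $P-P(\cdot-y)\in\mathcal P$,

$$(P-\Pi_{y+\epsilon Y}P)(u)=P(u-y)-\epsilon^s(\Pi_YP)((u-y)/\epsilon).$$

The last term is $O(\epsilon)$ on $\mathsf U$. Hence $\lambda(P(\cdot-y))=0$ for all $y$. The part of degree $s$ of this polynomial in $y$ is $(-1)^sP(y)$, so $P=0$. □

### A.2 One step of the algorithm

Define the local error $\Delta_p(F)\triangleq a_N(\pi_p^N-\nu_p^N\otimes\lambda)(F)$. The following bounds hold for every configuration of the particles.

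**Lemma 3** *Let $F\in C^s(\Xi\times\mathsf U)$, possibly depending on the past up to time $p$. Then $\mathbb E_p\Delta_p(F)=0$ and, with $C$ depending only on $d,q,s$,*

$$\mathbb E_p\Delta_p^4(F)\le C\|F\|_s^4,\tag{11}$$

$$\big|\mathbb E_p\mathrm e^{\mathrm it\Delta_p(F)}-\mathrm e^{-t^2\mathbb E_p\Delta_p^2(F)/2}\big|\le C|t|^3\|F\|_s^3k^{-D/2},\tag{12}$$

$$\big|\mathbb E_p\Delta_p^2(F)-\nu_p^N(\mathbb VF)\big|\le C\|F\|_s\big\{\omega_F(k^{-1/2})+\|F\|_sk^{-d/2}\big\}.\tag{13}$$

*Proof* Let $\lambda_B$ be the uniform law on $B$, and let $u_B$ be the lower corner of $B$. Then $\Delta_p(F)=k^{-D/2}\sum_{i,B}Y_{iB}$, where

$$Y_{iB}=k^s[(\rho_{iB}-\mu_i)\otimes\kappa_{iB}](F)+k^s[\mu_i\otimes(\kappa_{iB}-\lambda_B)](F).$$

These $k^D$ variables are conditionally independent and centred.

For fixed $u$, expand $F(\cdot,u)$ to degree $s$ on each cell $A$. The remainder is at most $Ck^{-s}\omega_F(1/k)$, and by Lemma 1 the polynomial part cancels. The first term of $Y_{iB}$ is therefore $O(\omega_F(1/k))$.

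For fixed $x$, expand $F(x,\cdot)$ to degree $s$ at $u_B$. The terms of degree less than $s$ cancel by Definition 1. Thus

$$Y_{iB}=\sum_{|\beta|=s}z_{iB}^\beta\,\frac{(\kappa-\lambda)(u^\beta)}{\beta!}+O(\omega_F(1/k)),\qquad z_{iB}^\beta=\mu_i\big(\partial_u^\beta F(\cdot,u_B)\big),\tag{14}$$

where $\kappa$ is the copy used in the block, before rescaling.

Since $\omega_F\le2\|F\|_s$, we have $|Y_{iB}|\le C\|F\|_s$, which gives (11). The characteristic function of $k^{-D/2}Y_{iB}$ differs from that of a centred Gaussian with the same variance by at most $C|t|^3\|F\|_s^3k^{-3D/2}$. Summing over the blocks gives (12).

By (14),

$$\mathbb E_pY_{iB}^2=\sum_{\beta,\beta'}c_{\beta\beta'}z_{iB}^\beta z_{iB}^{\beta'}+O\big(\|F\|_s\,\omega_F(1/k)\big).$$

Choose $j$ with $2^j\le\sqrt k<2^{j+1}$, and group together the cells of $\Xi$ whose coordinates differ only in the last $j$ digits. There are at most $(3\sqrt k)^d$ groups, each of diameter at most $k^{-1/2}$. Each group occupies an interval in step 1 of Algorithm 2. Hence all but at most $(3\sqrt k)^d$ pieces are carried by a single group. For those pieces,

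$$z_{iB}^\beta z_{iB}^{\beta'}=(\mu_i\otimes\lambda_B)\big(\partial_u^\beta F\,\partial_u^{\beta'}F\big)+O\big(\|F\|_s\,\omega_F(k^{-1/2})\big).$$

The other pieces form a fraction at most $3^dk^{-d/2}$ of the total, and for them the error is $O(\|F\|_s^2)$. Averaging over $i$ and $B$ gives (13). □

For deterministic $F$, put $\delta_p(F)=\mathbb E|\mathbb E_p\Delta_p^2(F)-\nu_p(\mathbb VF)|$. For deterministic $F_0,\dots,F_{n-1}\in C^s$,

$$\Big|\mathbb E\,\mathrm e^{\mathrm it\sum_p\Delta_p(F_p)}-\mathrm e^{-t^2\sum_p\nu_p(\mathbb VF_p)/2}\Big|\le\sum_{p<n}\Big\{\frac{t^2}2\delta_p(F_p)+C|t|^3\|F_p\|_s^3k^{-D/2}\Big\}.\tag{15}$$

To see this, replace the factors $\mathrm e^{\mathrm it\Delta_p(F_p)}$ by $\mathrm e^{-t^2\nu_p(\mathbb VF_p)/2}$ one at a time, from $p=n-1$ down to $p=0$. All factors have modulus at most one, so conditioning and (12) bound each change by the corresponding summand.

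### A.3 Proof of Theorem 1

We have $\gamma_{p+1}^N(\varphi)=Z_p^N\pi_p^N(T_p\varphi)$ and $\mathbb E_p\pi_p^N=\nu_p^N\otimes\lambda$. By induction, $\mathbb E\gamma_p^N=\gamma_p$ as measures. Telescoping $\gamma_p^N(L_{p,n}f)$ over $p$ gives

$$a_N\,\frac{\gamma_n^N(f)-\gamma_n(f)}{Z_n}=\sum_{p<n}\frac{Z_p^N}{Z_p}\,\Delta_p(F_{p,n}[f]).\tag{16}$$

By (A1), each $L_p$ preserves $C^s(\Xi)$, so $F_{p,n}[f]\in C^s$. By (11) and $\mathbb EZ_p^N=Z_p$, the right side of (16) is bounded in $\mathsf L^1$.

This holds for every horizon and every $C^s$ test function. Hence $Z_p^N\to Z_p$ and $\nu_p^N(\varphi)\to\nu_p(\varphi)$ in probability, for all $p$ and $\varphi\in C^s(\Xi)$. Uniform approximation by polynomials extends the second limit to continuous $\varphi$.

The function $\mathbb VF_{p,n}[f]$ is continuous. So (13) and bounded convergence give $\delta_p(F_{p,n}[f])\to0$. By (15), $\sum_p\Delta_p(F_{p,n}[f])$ converges in law to $\mathsf N[0,\sigma_n^2(f)]$. It differs from (16) by a term that tends to zero in probability, which proves the first limit. For the second, apply the first to $f-\nu_n(f)$ and use $Z_n^N\to Z_n$. □

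### A.4 Proof of Theorem 2

Assume $\|f\|_s\le1$. Constants do not depend on $p$, $n$ or $k$, and $|X|_2$ denotes $(\mathbb EX^2)^{1/2}$. Steps 1 and 2 carry the usual stability argument (Del Moral 2004) over to the $C^s$ norm, and use only (A2).

*Step 1: stability.* Fix $n$. Put $G_p[\varphi]=(Z_p/Z_n)L_{p,n}\varphi$ and $H_p=G_p[1]$. Then

$$G_p[\varphi]=\frac{Z_p}{Z_{p+1}}L_pG_{p+1}[\varphi],\qquad F_{p,n}[\varphi]=\frac{Z_p}{Z_{p+1}}T_pG_{p+1}[\varphi].\tag{17}$$

By (A2), $Z_{p+1}/Z_p\in[1/c,c]$ and $H_p(x)\le c^2H_p(x')$ for all $x,x'$. Since $\nu_p(H_p)=1$, it follows that $c^{-2}\le H_p\le c^2$. Also $\|L_p\varphi\|_s\le c\|\varphi\|_\infty$ and $\|T_p\varphi\|_s\le C\|\varphi\|_s$. Hence

$$\|H_p\|_s\le C,\qquad\|F_{p,n}[1]\|_s\le C,\qquad F_{p,n}[1]\ge c^{-4}.\tag{18}$$

Let $f_p=G_p[f]/H_p$. Then $f_p=R_pf_{p+1}$, where $R_p$ is the Markov kernel proportional to $L_p(x,\mathrm dy)H_{p+1}(y)$. This kernel dominates $c^{-2}$ times a probability measure that does not depend on $x$. Thus $\operatorname{osc}f_p\le2\varrho^{n-p}$ with $\varrho=1-c^{-2}$. Moreover, the intervals $I_p=[\inf f_p,\sup f_p]$ increase with $p$.

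For $b\in I_p$ and $p\le n-2$, we get $\|G_{p+2}[f-b]\|_\infty\le C\varrho^{n-p}$. Then (17) gives

$$\|F_{p,n}[f-b]\|_s\le C\varrho^{n-p},\qquad b\in I_p.\tag{19}$$

For $p=n-1$, this bound is immediate. Since $\nu_n(f)=\nu_p(H_pf_p)\in I_p$, the bounds on the variances follow from (18) and (19).

*Step 2: a uniform error bound.* Put

$$h_p=\nu_p^N(H_p),\qquad b_p=\nu_p^N(H_pf_p)/h_p\in I_p,\qquad S_p=\pi_p^N(F_{p,n}[1])\ge c^{-4}.$$

Then $b_0=\nu_n(f)$, $b_n=\nu_n^N(f)$ and $b_{p+1}=\pi_p^N(F_{p,n}[f])/S_p$. Since $(\nu_p^N\otimes\lambda)(F_{p,n}[f-b_p])=0$,

$$a_N(b_{p+1}-b_p)=\Delta_p(F_{p,n}[f-b_p])/S_p.\tag{20}$$

By (11) and (19), summing (20) gives $|b_p-b_0|_2\le C\varrho^{n-p}/a_N$. Taking $p=n$, and recalling that $n$ and $f$ are arbitrary,

$$\sup_{p\ge0}|\nu_p^N(\varphi)-\nu_p(\varphi)|_2\le C\|\varphi\|_s/a_N,\qquad\varphi\in C^s(\Xi).\tag{21}$$

Since $S_p=h_p+\Delta_p(F_{p,n}[1])/a_N$, it follows that

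$$|h_p-1|_2+|S_p-1|_2\le C/a_N.\tag{22}$$

*Step 3: uniform convergence of the variances.* Let $\mathcal F$ be the family of all functions $F_{p,n}[1]$ and $F_{p,n}[f-\nu_n(f)]$, for all $p<n$. In (17), the corresponding function $G_{p+1}$ is either $1$, or $f-\nu_n(f)$, or $L_{p+1}\psi$ with $\|\psi\|_\infty\le C$. By (A3) and the chain rule, $\sup_{F\in\mathcal F}\omega_F(h)\to0$ as $h\to0$.

So the right side of (13) tends to zero uniformly on $\mathcal F$, and the family $\{\mathbb VF:F\in\mathcal F\}$ is bounded and equicontinuous. By the Arzelà–Ascoli and Weierstrass theorems, this family can be approximated uniformly, to any accuracy, by a finite set of polynomials. Applying (21) to these polynomials gives

$$\epsilon_k\triangleq\sup_{p\ge0}\ \sup_{F\in\mathcal F}\delta_p(F)\to0.\tag{23}$$

*Step 4: proof of (9).* Write $F_p=F_{p,n}[f-b_0]$. By (20),

$$a_N(b_{p+1}-b_p)-\Delta_p(F_p)=\Delta_p(F_p)\Big(\frac1{S_p}-1\Big)-\frac{(b_p-b_0)\,\Delta_p(F_{p,n}[1])}{S_p}.$$

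By Step 2 and the Cauchy–Schwarz inequality, the $\mathsf L^1$ norm of this expression is at most $C\varrho^{n-p}/a_N$. Thus $a_N(b_n-b_0)$ differs from $\sum_p\Delta_p(F_p)$ by at most $C/a_N$ in $\mathsf L^1$.

For these $F_p$, the right side of (15) is at most

$$t^2\sum_{j\ge1}\min(\epsilon_k,C\varrho^{2j})+C|t|^3k^{-D/2}.$$

This does not depend on $n$ and tends to zero. Along any sequence of pairs $(k,n)$ with $k\to\infty$, the variances have a convergent subsequence. Lévy's continuity theorem applies along that subsequence, which proves (9).

*Step 5: proof of (10).* Write $\Delta_p=\Delta_p(F_{p,n}[1])$ and $M_p=(Z_p^N/Z_p)h_p$. Then $M_0=1$, $M_n=Z_n^N/Z_n$ and $M_{p+1}=(Z_p^N/Z_p)S_p$. Hence

$$M_{p+1}=M_p(1+e_p),\qquad e_p=\frac{\Delta_p}{a_Nh_p},\qquad 1+e_p\ge c^{-6}.\tag{24}$$

On this range, $|\log(1+e)-e+e^2/2|\le C|e|^3$. By (11), $\sum_p\mathbb E|e_p|^3\le Cn/a_N^3$.

The variables $a_Ne_p-\Delta_p=\Delta_p(1/h_p-1)$ are martingale differences. By (11) and (22),

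$$\Big|\sum_{p<n}(a_Ne_p-\Delta_p)\Big|_2\le C\sqrt n/a_N.$$

The variables $(\Delta_p^2-\mathbb E_p\Delta_p^2)/h_p^2$ are also martingale differences, and they have bounded variance. With (22) and (23), this gives

$$\mathbb E\Big|a_N^2\sum_{p<n}e_p^2-\sigma_n^2(1)\Big|\le C\sqrt n+Cn(\epsilon_k+1/a_N).$$

Combining these three estimates,

$$\mathbb E\bigg|\frac{a_N}{\sqrt n}\Big[\log M_n+\frac{\sigma_n^2(1)}{2a_N^2}\Big]-\frac1{\sqrt n}\sum_{p<n}\Delta_p\bigg|\le\frac C{a_N}+\frac{C\sqrt n}{a_N}\Big(\epsilon_k+\frac1{a_N}\Big).$$

This tends to zero uniformly in $n\le\tau a_N^2$. Finally, (15) with $t/\sqrt n$ in place of $t$ has right side at most $t^2\epsilon_k+C|t|^3k^{-D/2}$. We conclude as in Step 4. □

### A.5 Proof of Proposition 2

Unbiasedness and (16) do not use smoothness. Let $F$ be $F_{p,n}[f]$ or $F_{p,n}[1]$. Given $\epsilon>0$, write $F=P+E$, where $P$ is a polynomial and $(\nu_p\otimes\lambda)(E^2)\le\epsilon^2$.

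The blocks are conditionally independent probability measures. Jensen's inequality within each block gives $\mathbb E_p[k^{-s}\Delta_p(E)]^2\le(\nu_p^N\otimes\lambda)(E^2)$. By the Cauchy–Schwarz inequality and unbiasedness,

$$\mathbb E\Big[\frac{Z_p^N}{Z_p}\,k^{-s}|\Delta_p(E)|\Big]\le\Big(\mathbb E\,\frac{(\gamma_p^N\otimes\lambda)(E^2)}{Z_p}\Big)^{1/2}\le\epsilon.$$

By (11), the corresponding term for $P$ is $O(k^{-s})$. Dividing (16) by $k^s$ now shows that $k^{D/2}\mathbb E|\gamma_n^N(\varphi)-\gamma_n(\varphi)|\to0$ for $\varphi\in\{f,1\}$. Taking the ratio completes the proof. □

### A.6 Proof of Theorem 3

*Upper bound.* The identity (24) needs only (A2), and it gives $\mathbb EM_n^2\le(1+C/a_N^2)^n$. Take the least $k$ with $a_N^2\ge C'n/\varepsilon^2$. For $C'$ large enough, $\operatorname{Var}M_n\le\varepsilon^2/16$. With probability at least $3/4$ we then have $|M_n-1|\le\varepsilon/2$, and so $|\log M_n|\le\varepsilon$. The algorithm uses at most $nN$ evaluations, which has the stated order.

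*Lower bound.* We combine the bump functions of Bakhvalov (1959) with the antichain argument of Erdős (1945). Let $\psi\ge0$ be smooth and supported in $(0,1)^D$, with $\|\psi\|_s\le1$ and $I=\int\psi>0$. Fix an integer $j\ge1$ and take $\Gamma_p(x,u)=(u_1,\dots,u_d)$. Put $w_p=1$ for even $p$. For odd $p$, put

$$w_p(x,u)=1+\tfrac12j^{-s}\sum_{z\in\{0,\dots,j-1\}^D}\xi_{p,z}\,\psi(j\cdot(x,u)-z),$$

where the $\xi_{p,z}$ are independent uniform signs. Every such model satisfies (A2) with $c=2$, and (A3). The weights at different odd times depend on disjoint pairs of noise variables, so

$$Z_n=\prod_{p<n,\ p\text{ odd}}\Big(1+\tfrac12Ij^{-s-D}\sum_z\xi_{p,z}\Big).$$

This product involves $S=\lfloor n/2\rfloor j^D\ge nj^D/3$ signs. Each factor lies in $[1/2,3/2]$. Hence changing one sign from $-1$ to $1$ increases $\log Z_n$ by at least $g=\frac23Ij^{-s-D}$.

Suppose that an algorithm makes at most $S/2$ evaluations. Each reveals at most one sign. Given the algorithm's randomness and the revealed signs, the remaining $S'\ge S/2$ signs are independent and uniform.

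The sign vectors for which $\log Z_n$ lies in a given half-open interval of length $g$ form an antichain. By Sperner's theorem, an antichain in $\{-1,1\}^{S'}$ has at most $\binom{S'}{\lfloor S'/2\rfloor}\le2^{S'}/\sqrt{S'}$ elements. The average probability of success is therefore at most

$$\Big(1+\frac{2\varepsilon}g\Big)\sqrt{\frac2S}\le\sqrt{\frac6{nj^D}}+\frac{3\sqrt6}I\,\frac{\varepsilon j^{s+D/2}}{\sqrt n}.$$

Take $j=\lfloor c_1(n/\varepsilon^2)^{1/(D+2s)}\rfloor$, with $c_1$ so small that the second term is at most $1/4$. When $n/\varepsilon^2$ is large enough, the first term is also at most $1/4$. On some model, the algorithm then succeeds with probability at most $1/2$. Hence $\mathcal C(n,\varepsilon)>S/2\ge nj^D/6$. □

### A.7 Proof of Corollary 2

Put $x=\chi(z)$, $e=\chi(u)$ and $y=b_p(x,e)$. For $\varphi\in C^s(\Xi)$, the transformed model has

$$\tilde T_p\varphi(z,u)=\frac{(\Psi g_{p+1})(y)\,\varphi(\chi^{-1}(y))}{\Psi(x)}\;\frac{\mathrm e^{-|e|^2/2}}{(2\pi)^{q/2}}\prod_{i=1}^q\pi(1+e_i^2).$$

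The function $\varphi\circ\chi^{-1}$ has bounded derivatives up to order $s$. Every derivative of $1/\Psi$ is $O(\mathrm e^{-|x|})$. Also $\partial_{z_i}=\pi(1+x_i^2)\partial_{x_i}$, and likewise for $u$.

Thus every derivative of $\tilde T_p\varphi$ of order at most $s$ is bounded by a polynomial in $(x,e)$ times $\mathrm e^{-|x|-|e|^2/2}$. It tends to zero at the boundary of the cube. With the weight set to zero on the boundary, (A1) holds.

In the same way, $(f/\Psi)\circ\chi$ and $(1/\Psi)\circ\chi$ extend to functions in $C^s(\Xi)$. Apply Remark 2 to $f-\phi_n(f)$ and to $1$, and use Slutsky's theorem. □

### A.8 Proof of Proposition 1

Put $M=\alpha-2\ge2$, $y_j=\langle2^jy\rangle$ and $z_j=\langle y_j+1/2\rangle$. The unpermuted variates are $y_0,z_0,\dots,z_{M-1},1-y_M$, and each is uniform.

Fix $0<\eta<2^{-M}$. Condition one variate to be at most $t$, and let $t\downarrow0$. The other variates approach multiples of $2^{-M}$. The expected number of them that are at most $1/2+\eta$ has the following limits.

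- *The small variate is $y_0$ or $z_0$.* Then $1-y_M$ tends to $1$, and the other $M$ variates tend to $1/2$. The limit is $M$.
- *It is $z_j$ with $1\le j<M$.* Then $y_j\downarrow1/2$. For $i<j$, the limits of $y_i$ and $z_i$ are uniform on the odd multiples of $2^{-(j-i+1)}$ in $(0,1)$. So each of the $j+1$ earlier variates counts with probability $1/2$. The later $z_i$ tend to $1/2$, and $1-y_M$ tends to $1$. The limit is $(j+1)/2+M-1-j$.
- *It is $1-y_M$.* For $i<M$, the limits of $y_i$ and $z_i$ are uniform on $\{l2^{i-M}:1\le l\le2^{M-i}\}$. The limit is $(M+1)/2$.

The excesses of these $\alpha$ limits over $(M+1)/2$ add up to

$$(M-1)+\sum_{j=1}^{M-1}\frac{M-j-2}2=\frac{M(M-1)}4.$$

Averaging over the permutation gives

$$\lim_{t\downarrow0}\mathbb P(U_2\le1/2+\eta\mid U_1\le t)=\frac12+\frac{(\alpha-2)(\alpha-3)}{4\alpha(\alpha-1)}.$$

Take $\eta$ smaller than the last fraction. For small $t$, the variables $\mathbb 1\{U_1\le t\}$ and $\mathbb 1\{U_2\le1/2+\eta\}$ then have positive covariance, although both are nonincreasing functions of the variates. □
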